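# Null Controllability of Triangular Systems Driven by Sub-diffusion, with Applications to FBSDEs under Almost Sure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when an unconstrained control in the drift can enforce an almost sure terminal constraint, with finite expected energy, on a system driven by sub-diffusion. The drift is Lipschitz and has a monotone triangular form with $m$ levels, which covers every linear drift satisfying Kalman's rank condition. The diffusion coefficient is an arbitrary Lipschitz function of the state. Such a system can be steered exactly onto any of its trajectories if the Lévy tail $\bar\nu$ of the subordinator grows at least like a power at zero. For subordinators with positive drift, all systems with $m\le2$ have this property if and only if $\int_0^1ds/(s(1+\bar\nu(s)))<\infty$. The same criterion holds for every $m$ if the overshoot is observed, and it is not sufficient for $m=3$ otherwise. Under these sufficient conditions, a normal maximum principle is obtained for fully coupled forward-backward systems with triangular drift, $C^1$ coefficients and almost sure terminal constraints. The results are applied to cash management in a bear market.

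## 1 Introduction

Optimal control with terminal constraints rests on controllability, which makes the constraint feasible and prevents the multiplier of the cost from vanishing. For a deterministic linear system, controllability is decided by Kalman's rank condition [7].

Brownian noise destroys this criterion. Peng [13] showed that reaching every random target requires the control to act on the whole diffusion term. Sîrbu and Tessitore [14] studied null controllability through Riccati equations, and Buckdahn, Quincampoix and Tessitore [2] characterized approximate controllability. Goreac and Martinez [3] treated Markov switching. Recently, Lü and Wang [12] proved that approximate and exact null controllability are equivalent for linear Itô systems with constant coefficients, and gave a rank criterion. That criterion must involve the noise. For example, the drift of
$$dx=y\,dt+y\,dB_t,\qquad dy=v\,dt$$
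satisfies Kalman's condition, but $x$ is a martingale under an equivalent measure and cannot be steered from $1$ to $0$. Accordingly, results on almost sure terminal constraints such as [1, 5] let the control determine the diffusion term.

A sub-diffusion is a process $B_{L_t}$, where $L$ is the inverse of an independent subordinator with drift $\kappa$ and Lévy measure $\nu$. Each jump of the subordinator creates a *trap*, an interval on which the noise stops. Zhang and Chen developed maximum principles, *forward-backward stochastic differential equations* (FBSDEs) and dynamic programming for this model of bear markets [15–18]. Hao, Shi and Zhang [4] considered fully coupled FBSDEs whose diffusion coefficient does not contain the control, with state constraints imposed in expectation. These works leave open whether such a system can be made to meet a terminal constraint with certainty.

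In this paper, we show that frequent traps remove the obstruction caused by the noise. Put $\bar\nu(s)=\nu(s,\infty)$ and consider the conditions
$$\int_0^1\frac{ds}{s\,(1+\bar\nu(s))}<\infty,\tag{I}$$
$$\bar\nu(s)\ge s^{-\alpha}\quad\text{for some }\alpha>0\text{ and all small }s.\tag{P}$$
Condition (P) implies (I), and (I) implies that $\nu$ is infinite. Stable and tempered stable subordinators satisfy (P), while the gamma subordinator violates (I). We consider unconstrained controls, monotone triangular drifts with $m$ levels (Assumption 2.1), and arbitrary Lipschitz diffusion coefficients that do not contain the control. The results are as follows.

1. The system is approximately controllable if $\nu$ is infinite. Under (P), it can be steered exactly onto any of its trajectories. For linear drifts, Kalman's condition is then necessary and sufficient, whatever the noise. Here $\kappa=0$ is allowed.
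2. Let $\kappa>0$, as in [4]. All systems with $m\le2$ are controllable to trajectories **if and only if (I) holds**. This range includes the scalar FBSDEs with triangular drift. If the controller observes the remaining length of the current trap, the same equivalence holds for all $m$ together.
3. Without that information, (I) is not sufficient for $m=3$.
4. In the controllable cases above, fully coupled FBSDEs with $C^1$ coefficients and almost sure terminal constraints satisfy a maximum principle with cost multiplier one and a unique adjoint process on $[0,T)$.

In particular, the equivalence in [12] fails for sub-diffusions. For a gamma subordinator with positive drift, the example above is approximately controllable but not null controllable.

The difficulty is that a trap may end without warning. Steering quickly inside a trap makes some coordinates very large, and the returning noise then acts on them. We resolve this by an induction in which a large coordinate is removed during much shorter traps. Using one coordinate as the control of the next is the idea of backstepping [9], and the final iteration follows Lebeau and Robbiano [10]. The negative results are quantitative no-arbitrage arguments.

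Section 2 contains the setting and preliminary estimates. Section 3 proves controllability, and Section 4 proves the negative results. Section 5 derives the maximum principle, which is applied to cash management in Section 6. Section 7 lists what remains open.

## 2 Problem statement and preliminaries

### 2.1 Properties of sub-diffusion

Let $B$ be a $d$-dimensional Brownian motion and $S$ an independent subordinator with drift $\kappa\ge0$ and Lévy measure $\nu$. Assume that $\kappa>0$ or that $\nu$ is infinite. Set
$$L_t=\inf\{r:S_r>t\},\qquad M_t=B_{L_t},\qquad A_t=t+L_t.$$
Thus the initial wake-up time of [4] is zero.

Let $\mathbb G$ be the usual augmented filtration of $(S,B)$. We use two filtrations in physical time. The first, $\mathbb F'$, is the usual augmented filtration of $M$. The second, $\mathbb F=(\mathcal G_{L_t})$, also reveals the overshoot $S_{L_t}-t$. Throughout, $\mathbb H$ is one of them, processes are $\mathbb H$-progressive, stopping times are bounded, and $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal H_\tau]$.

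In both filtrations, $M$ is a continuous square-integrable martingale with $\langle M^i,M^j\rangle=\delta_{ij}L$. The function $U(h)=\mathbb EL_h$ is finite and tends to $0$ with $h$. If $\kappa>0$, then $dL\le dt/\kappa$. See [18, Section 2] for these facts.

Write $\tau\oplus\delta$ for the stopping time at which $A$ reaches $A_\tau+\delta$. Clearly $\tau\oplus\delta\le\tau+\delta$. Put $c_0=1+\kappa+\int_{(0,1]}s\,\nu(ds)$.

**Lemma 2.1.** *Let $\tau$ be a stopping time.*

*i) $\mathbb E_\tau[L_{\tau+h}-L_\tau]\le U(h)$.*

*ii) Let $0<4\ell\le\delta\le1$ and $\bar\nu(\ell)>0$. Given $\mathcal H_\tau$, the probability that $[\tau,\tau\oplus\delta]$ contains no interval of length $\ell$ on which $L$ is constant is at most*
$$\pi(\delta,\ell):=\frac{2c_0}{\delta\,\bar\nu(\ell)}.$$

*Proof.* The variable $L_\tau$ is a $\mathbb G$-stopping time, and $\mathcal H_\tau\subset\mathcal G_{L_\tau}$. This is clear if $\tau$ takes finitely many values, and follows in general by right-continuity. Put $D=S_{L_\tau}\ge\tau$. Then $S'_r=S_{L_\tau+r}-D$ is a copy of $S$ independent of $\mathcal G_{L_\tau}$. The process $L$ is constant on $[\tau,D]$, and its increments after $D$ form the inverse of $S'$. This gives i).

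If $D-\tau\ge\ell$, then $[\tau,\tau+\ell]$ is an interval of the required kind. Otherwise, let $\zeta$ be the time of the first jump of $S'$ larger than $\ell$. Then $L$ is constant for a time $\ell$ after $D+S'_{\zeta-}$. From $\tau$ to the end of this interval, $A$ increases by at most $2\ell+\zeta+S'_{\zeta-}$.

The time $\zeta$ is exponential with rate $\bar\nu(\ell)$ and independent of the smaller jumps. Hence $\mathbb E[\zeta+S'_{\zeta-}]\le c_0/\bar\nu(\ell)$. Markov's inequality at level $\delta/2$ gives ii). ∎

### 2.2 Estimates for equations driven by sub-diffusion

**Lemma 2.2.** *For càdlàg adapted $Y$ and progressive $\Lambda$,*
$$\mathbb E\int_s^{s+h}|Y|^2dL\le U(h)\,\mathbb E\sup_{[s,s+h]}|Y|^2,\qquad
\mathbb E\Big(\int_s^{s+h}|\Lambda|\,dL\Big)^2\le4U(h)\,\mathbb E\int_s^{s+h}|\Lambda|^2dL.$$

*Proof.* With $\Gamma_t=\sup_{[s,t]}|Y|^2$, we have
$$\int_s^{s+h}\Gamma\,dL=\Gamma_s(L_{s+h}-L_s)+\int_{(s,s+h]}(L_{s+h}-L_t)\,d\Gamma_t.$$
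By Lemma 2.1, the optional projection of $L_{s+h}-L_t$ is at most $U(h)$. This proves the first inequality.

For $\eta\in L^2$, we have $\mathbb E[\eta\int|\Lambda|\,dL]=\mathbb E\int\mathbb E_t[\eta]\,|\Lambda_t|\,dL_t$. The second inequality now follows by duality from the first, together with the Cauchy–Schwarz and Doob inequalities. ∎

Since $U(0+)=0$, Lemma 2.2 makes the usual contraction arguments work on intervals of small fixed length. Patching these intervals gives two facts.

First, Lipschitz equations driven by $dt$ and $dM$, with square-integrable data, have unique solutions with square-integrable supremum. If $dY=\alpha\,dt+\beta\,dM$ with $|\alpha|\le K|Y|+\alpha_0$ and $|\beta|\le K|Y|+\beta_0$, then
$$\mathbb E\sup_{[s,T]}|Y|^2\le C\,\mathbb E\Big[|Y(s)|^2+\Big(\int_s^T\alpha_0\,dt\Big)^2+\int_s^T\beta_0^2\,dL\Big].\tag{2.1}$$

Second, consider the backward equation
$$dP=(\alpha P+\alpha_0)\,dt+\beta\Lambda\,dL+\Lambda\,dM+dN,$$
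where $\alpha,\beta$ are bounded linear maps, and $\alpha_0$ and the terminal value are square-integrable. It has a unique square-integrable solution $(P,\Lambda,N)$ in which $N$ is a martingale, null at zero and strongly orthogonal to $M$. Each step of the contraction uses the Kunita–Watanabe decomposition.

### 2.3 The controllability problem

Consider the system
$$dX=F(t,X,v)\,dt+\Sigma(t,X)\,dM.\tag{2.2}$$
Controls take values in $\mathbb R^{d_0}$ and satisfy $\mathbb E\int_0^T|v|^2dt<\infty$. The coefficients may be random. In some fixed linear coordinates, write $X=(X^1,\dots,X^m)$ with $X^i\in\mathbb R^{d_i}$, and put $X^0=v$.

**Assumption 2.1.** i) $F$ and $\Sigma$ are progressive and Lipschitz in $(X,v)$ with constant $K$. For each $T$,
$$\mathbb E\int_0^T|F(t,0,0)|^2dt+\mathbb E\int_0^T|\Sigma(t,0)|^2dL<\infty.$$

ii) The block $F_i$ depends on $(X,v)$ only through $X^{i-1},\dots,X^m$. There are constant matrices $G_i$ such that, for all arguments and all $\eta\in\mathbb R^{d_i}$,
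$$\big\langle F_i(t,X^{i-1}+G_i\eta,X^{\ge i})-F_i(t,X^{i-1},X^{\ge i}),\,\eta\big\rangle\ge|\eta|^2.\tag{2.3}$$

No structure or smallness is imposed on $\Sigma$.

**Definition 2.1.** The system is *approximately controllable* if, for every $T>0$ and every initial point, the attainable values $X(T)$ are dense in $L^2(\mathcal H_{T-})$.

It is *controllable to trajectories* if, for all $0\le s<T$, there is a constant $C$ with the following property. For every controlled trajectory $(\bar X,\bar v)$ on $[s,T]$ and every $\xi\in L^2(\mathcal H_s)$, there is a control $v$ such that
$$X(s)=\xi,\qquad X(T)=\bar X(T)\ \text{a.s.},\qquad \mathbb E\int_s^T|v-\bar v|^2dt\le C\,\mathbb E|\xi-\bar X(s)|^2.$$
If $F(t,0,0)=0$ and $\Sigma(t,0)=0$, this includes exact null controllability.

## 3 Controllability of systems driven by sub-diffusion

The difference between a trajectory and a fixed reference trajectory solves a system satisfying Assumption 2.1 with the same $K$ and $G_i$. We may therefore assume that
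$$F(t,0,0)=0,\qquad\Sigma(t,0)=0.$$
Constants $C$ in the estimates below depend only on $K$, the $G_i$, the dimensions and the law of $S$. If $v=0$ and $\delta\le1$, Gronwall's lemma in the clock $A$ gives
$$\mathbb E_\tau\sup_{[\tau,\tau\oplus\delta]}|X-X(\tau)|^2\le C\delta\,|X(\tau)|^2.\tag{3.1}$$

The next property says that the first $i$ blocks can be reset quickly, almost without disturbing the others.

**Definition 3.1.** Property $\mathcal P_i(\varepsilon,\mathcal K)$ holds if the following is true. Let $\tau$ be a stopping time, and let $X(\tau)=\xi$ and $w=(w^1,\dots,w^i)$ be square-integrable and $\mathcal H_\tau$-measurable. Put $R=|\xi|+|w|$. Then there are a stopping time $\tau'\in[\tau,\tau\oplus\varepsilon]$ and a control on $(\tau,\tau']$ such that
$$\mathbb E_\tau|X(\tau')-(w,\xi^{>i})|^2\le\varepsilon R^2,\qquad \mathbb E_\tau\int_\tau^{\tau'}|v|^2dt\le\mathcal KR^2.$$

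**Lemma 3.1.** *If $\kappa>0$, then $\mathcal P_1(\varepsilon,C\varepsilon^{-3})$ holds for $0<\varepsilon\le1$.*

*Proof.* Put $Y=X-(w,\xi^{>1})$ and use $v=-h^{-2}G_1Y^1$ on $[\tau,\tau+h]$, where $h\le1$. By (2.3),
$$\langle F_1,Y^1\rangle\le-h^{-2}|Y^1|^2+K|X||Y^1|.$$
Since $dL\le dt/\kappa$, Itô's formula and Gronwall's lemma give $\mathbb E_\tau|X(\tau+t)|^2\le CR^2$ for $t\le h$. Applying Itô's formula to $|Y^1|^2$ and $|Y^{>1}|^2$ separately, we obtain
$$\mathbb E_\tau|Y^1(\tau+h)|^2\le(e^{-2/h}+Ch^2)R^2,\qquad \mathbb E_\tau|Y^{>1}(\tau+h)|^2\le ChR^2.$$
The energy is at most $Ch^{-3}R^2$, and $A$ increases by at most $(1+1/\kappa)h$. Take $h$ to be a small multiple of $\varepsilon$. ∎

The following induction step is the core of the paper. Put $K_1=1+K\max_i\|G_i\|$ and $\theta=K_1^{-2}$.

**Proposition 3.1.** *Let $0<4\ell\le\delta\le1$ with $\bar\nu(\ell)>0$, and let $n\ge1$ be an integer. Set*
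$$j_*=\lceil(n+2)\delta/\ell\rceil,\qquad a=\frac{\delta}{3j_*}\ge\frac{\ell}{6(n+2)}.$$
*Suppose that either $i=1$ and $\mathcal K=1$, or $i\ge2$ and $\mathcal P_{i-1}(a^4,\mathcal K)$ holds. Then, for $\tau,\xi,w,R$ as in Definition 3.1, there is a control with*
$$\mathbb E_\tau|X(\tau\oplus\delta)-(w,\xi^{>i})|^2\le C\big(\delta+(1-\theta)^n+\pi(\delta,\ell)\big)R^2,\tag{3.2}$$
$$\mathbb E_\tau\int_\tau^{\tau\oplus\delta}|v|^2dt\le Ca^{-3}\mathcal KR^2.\tag{3.3}$$

*Proof.* Put $\tau_j=\tau\oplus3aj$ for $0\le j\le j_*$. We run the same cycle on each interval $[\tau_j,\tau_{j+1}]$. Fix $j$ and set
$$W=R+|X(\tau_j)|,\qquad e=w^i-X^i(\tau_j),\qquad h=\theta a^{-1}G_ie.$$
Write $O(\varrho)$ for a variable whose $L^2$ norm, conditional on $\mathcal H_{\tau_j}$, is at most $C\varrho$. We first describe the cycle for $i\ge2$.

*Step 1: load.* Use $\mathcal P_{i-1}$ with target $(0,\dots,0,h)$. Since $|h|\le CW/a$, this ends at a time $\rho_1$ with
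$$X(\rho_1)=\big(0,\dots,0,h,X^{\ge i}(\tau_j)\big)+O(aW).$$

*Step 2: hold while the noise is off.* Take $v=0$ until
$$\rho_2=(\rho_1+a)\wedge\inf\{t>\rho_1:L_t>L_{\rho_1}\}.$$
On $[\rho_1,\rho_2]$, equation (2.2) is an ordinary differential equation. Hence
$$\sup_{[\rho_1,\rho_2]}|X-X(\rho_1)|\le Ca|X(\rho_1)|=O(W).$$
Thus $X^{i-1}=h+O(W)$ and $X^{\ge i}=O(W)$, uniformly on this interval. The triangular structure gives
$$X^i(\rho_2)=X^i(\tau_j)+I+O(aW),\qquad X^{>i}(\rho_2)=X^{>i}(\tau_j)+O(aW),$$
where $I=\int_{\rho_1}^{\rho_2}F_i(t,h,0)\,dt$.

Put $\lambda_j=\theta(\rho_2-\rho_1)/a\in[0,\theta]$. By (2.3) and the Lipschitz bound, $\langle I,e\rangle\ge\lambda_j|e|^2$ and $|I|\le K_1\lambda_j|e|$. Therefore
$$|e-I|^2\le(1-2\lambda_j+K_1^2\lambda_j^2)|e|^2\le(1-\lambda_j)|e|^2.\tag{3.4}$$

*Step 3: unload.* At $\rho_2$, use $\mathcal P_{i-1}$ with target $w^{<i}$. Since $X(\rho_2)=O(W/a)$, this ends at a time $\rho_3$ with
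$$X(\rho_3)=\big(w^{<i},X^{\ge i}(\rho_2)\big)+O(aW).$$
So far $A$ has increased by at most $2a^4+a\le3a$. Hence $\rho_3\le\tau_{j+1}$.

*Step 4: wait.* Take $v=0$ until $\tau_{j+1}$. Since $X(\rho_3)=O(W)$, estimate (3.1) shows that the drift contributes $O(aW)$. The noise contributes a term $\zeta_j=O(\sqrt a\,W)$ with $\mathbb E_{\rho_3}\zeta_j=0$.

For $i=1$, omit Steps 1 and 3 and take $v=h$ in Step 2. The state moves by $O(W)$ during that step, so the same formulas hold.

We now sum the errors. Let $Y_j=X(\tau_j)-(w,\xi^{>i})$. Let $D_j$ be the block diagonal matrix equal to zero on the blocks below $i$, to $(e-I)e^\top/|e|^2$ on block $i$, and to the identity on the blocks above $i$. If $e=0$, its block $i$ is zero. The matrix $D_j$ is $\mathcal H_{\rho_3}$-measurable, and $\|D_j\|\le1$ by (3.4). The four steps give
$$Y_{j+1}=D_jY_j+r_j+\zeta_j,\qquad r_j=O(aW).$$

Write $Y_j=\bar Y_j+\tilde Y_j$, where $\bar Y_0=Y_0$ and $\bar Y_{j+1}=D_j\bar Y_j$. Then $|\bar Y_j|\le R$ and $W\le3R+|\tilde Y_j|$. Since $\zeta_j$ is conditionally orthogonal to $D_j\tilde Y_j$,
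$$\mathbb E_{\tau_j}|\tilde Y_{j+1}|^2\le|\tilde Y_j|^2+CaW|\tilde Y_j|+CaW^2\le(1+Ca)|\tilde Y_j|^2+CaR^2.$$
As $\tilde Y_0=0$ and $3aj_*=\delta$, it follows that $\mathbb E_\tau|\tilde Y_j|^2\le C\delta R^2$ for all $j\le j_*$.

The blocks of $\bar Y_0$ above $i$ vanish. Hence (3.4) gives
$$|\bar Y_{j_*}|^2\le R^2\prod_{j<j_*}(1-\lambda_j).$$
If $L$ is constant during cycle $j$, then $\lambda_j=\theta$. A subinterval of $[\tau,\tau\oplus\delta]$ of length $\ell$ on which $L$ is constant contains at least $n$ complete cycles, because $\ell\ge3a(n+2)$. Lemma 2.1 now proves (3.2).

Each cycle has conditional energy at most $Ca^{-2}\mathcal KW^2$. Since $\mathbb E_\tau W^2\le CR^2$ and $j_*\le1/a$, we obtain (3.3). ∎

**Lemma 3.2.** *i) If $\nu$ is infinite, then for every $\varepsilon>0$, property $\mathcal P_m(\varepsilon,\mathcal K)$ holds with some finite $\mathcal K$.*

*ii) Under (P), there is $\beta$ such that $\mathcal P_m(\varepsilon,\varepsilon^{-\beta})$ holds for all small $\varepsilon$.*

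*iii) The conclusion of ii) always holds for the noiseless system, in which $L$ and $M$ are replaced by $0$.*

*Proof.* Apply Proposition 3.1 inductively in $i$. Take $n=\lceil1/\delta\rceil$, and choose $\ell\le\delta/4$ with $\bar\nu(\ell)\ge\delta^{-2}$. The right side of (3.2) is then at most $C\delta R^2$. Taking $\delta$ to be a small multiple of $\varepsilon$ proves i).

Under (P), $\ell$ can be a fixed power of $\delta$. Then $a$ is bounded below by a power of $\varepsilon$, and (3.3) preserves polynomial bounds. This proves ii).

In the noiseless system, $\lambda_j=\theta$ in every cycle. The proposition then holds without the term $\pi$ and without any condition on $\nu$, so we may take $\ell=\delta/4$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 2.1 hold. If $\nu$ is infinite, then (2.2) is approximately controllable. It is controllable to trajectories in each of the following cases:*

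*a) condition (P) holds;*

*b) condition (I) holds, $\kappa>0$ and $m\le2$;*

*c) condition (I) holds and $\mathbb H=\mathbb F$.*

*Proof.* Let $\bar X$ be the trajectory with zero control, and let $\eta\in L^2(\mathcal H_{T-})$. As $s\uparrow T$, the variable $w=\mathbb E_s[\eta-\bar X(T)]$ tends to $\eta-\bar X(T)$ in $L^2$. Take $v=0$ until $s$. Then apply $\mathcal P_m(T-s,\mathcal K)$ to $X-\bar X$ with target $w$, and return to $v=0$. By (2.1) and Lemma 2.1,
$$\mathbb E|X(T)-\bar X(T)-w|^2\le C\big(T-s+U(T-s)\big)\,\mathbb E|w|^2.$$
This proves approximate controllability.

For the second assertion, it suffices to steer the difference system to zero. We claim that there are constants $C$ and $\beta\ge1$ with the following property. For every small $\ell$, every $\tau$ and every $X(\tau)=\xi$, there are a control and a stopping time $\tau'$ such that
$$\tau'-\tau\le C\Big(\ell+\frac1{\bar\nu(\ell)}\Big),\qquad
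\mathbb E_\tau|X(\tau')|^2\le\frac{|\xi|^2}4,\qquad
\mathbb E_\tau\int_\tau^{\tau'}|v|^2dt\le\ell^{-\beta}|\xi|^2.\tag{3.5}$$

In case a), this follows from Lemma 3.2 ii). In case b) with $m=1$, it follows from Lemma 3.1. In the other cases, put $\delta=4\ell+C_1/\bar\nu(\ell)$ with a large constant $C_1$. Then $\pi(\delta,\ell)\le2c_0/C_1$, and $\delta\to0$ as $\ell\to0$.

In case b) with $m=2$, apply Proposition 3.1 with $w=0$ and a large fixed $n$, using Lemma 3.1 for $\mathcal P_1$. For small $\ell$, the error is at most $|\xi|^2/4$ and the energy is at most $C\ell^{-15}|\xi|^2$.

In case c), take $v=0$ until the first time $\rho\ge\tau$ at which the overshoot is at least $\ell$, stopping at $\tau\oplus\delta$ at the latest. The event $\Gamma=\{S_{L_\rho}-\rho\ge\ell\}$ belongs to $\mathcal F_\rho$. By Lemma 2.1, its complement has conditional probability at most $\pi(\delta,\ell)$.

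On $\Gamma$, the system coincides with the noiseless system during $[\rho,\rho+\ell]$, and we use Lemma 3.2 iii) with $\varepsilon=\ell$ and $w=0$. Off $\Gamma$, we stop at $\rho$. By (3.1),
$$\mathbb E_\tau|X(\tau')|^2\le C\big(\ell+\delta+\pi(\delta,\ell)\big)|\xi|^2,$$
and the energy is polynomial in $1/\ell$. This proves (3.5).

Start at $\tau_0=s$, and apply (3.5) successively with $\ell_j=\ell_02^{-j/\beta}$. At the resulting times $\tau_j$, we have $\mathbb E|X(\tau_j)|^2\le4^{-j}\mathbb E|\xi|^2$. The total energy is at most
$$\ell_0^{-\beta}\sum_{j\ge0}2^j4^{-j}\,\mathbb E|\xi|^2=2\ell_0^{-\beta}\,\mathbb E|\xi|^2.$$
Since $\bar\nu$ is monotone, the total duration is at most
$$C\sum_{j\ge0}\Big(\ell_j+\frac1{\bar\nu(\ell_j)}\Big)\le C\Big(\ell_0+\int_0^{2\ell_0}\frac{dr}{r\,\bar\nu(r)}\Big).$$
By (I), this is less than $T-s$ when $\ell_0$ is small. Thus $\tau_j\uparrow\tau_\infty\le T$.

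Set $v=0$ after $\tau_\infty$. The control has finite energy, so $X$ is continuous. Fatou's lemma gives $X(\tau_\infty)=0$, and uniqueness gives $X(T)=0$. ∎

**Corollary 3.1.** *Let $F=\mathsf AX+\mathsf Bv$ on $\mathbb R^n$ with constant matrices, and let $\Sigma$ satisfy Assumption 2.1 i). If $\nu$ is infinite, approximate controllability is equivalent to*
$$\operatorname{rank}[\mathsf B,\mathsf A\mathsf B,\dots,\mathsf A^{n-1}\mathsf B]=n.\tag{3.6}$$
*Controllability to trajectories is also equivalent to (3.6) in cases a) and c), and when (I) holds with $\kappa>0$ and $n\le2$.*

*Proof.* Let $V_i$ be the range of $[\mathsf B,\dots,\mathsf A^{i-1}\mathsf B]$, with $V_0=\{0\}$. Under (3.6), let $m\le n$ be the first index with $V_m=\mathbb R^n$. Let $X^i$ be the component of $X$ in $V_i\ominus V_{i-1}$.

Since $\mathsf AV_i\subset V_{i+1}$, the drift is triangular. The block mapping $X^{i-1}$ into level $i$ is onto, and a right inverse $G_i$ satisfies (2.3). Theorem 3.1 applies.

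If (3.6) fails, there is $\eta\ne0$ with $\eta^\top e^{-t\mathsf A}\mathsf B=0$ for all $t$. Then $\mathbb E[\eta^\top e^{-t\mathsf A}X(t)]$ is constant for every control, which excludes both properties. ∎

## 4 Sharpness of the conditions on the subordinator

In this section $\kappa>0$. Let $Y$ be continuous and $\mathbb F$-adapted, with $Y=0$ after $T$, and let $r_*\ge T/\kappa$. The time-change formula [8] and the decomposition of $S$ into drift and jumps give
$$\int_0^TY\,dM=\int_0^{r_*}Y(S_{r-})\,dB_r,\qquad
\int_0^TY\,dt=\kappa\int_0^{r_*}Y(S_{r-})\,dr+\sum_{r\le r_*}\int_{S_{r-}}^{S_r}Y\,dt.\tag{4.1}$$
We use Girsanov's theorem for $B$ and for the jump measure of $S$ [6, Chapter III].

**Theorem 4.1.** *Let $\kappa>0$, $d=1$ and $T>0$. Consider*
$$dx=y\,dt+y\,dM,\qquad dy=v\,dt+z\,dM,\qquad x(0)=x_0\ne0,\quad y(0)\in\mathbb R,\tag{4.2}$$
*where $v,z$ are $\mathbb F$-progressive and $\mathbb E\int_0^Tv^2dt+\mathbb E\int_0^Tz^2dL<\infty$.*

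*i) If (I) fails, no such pair gives $x(T)=y(T)=0$ a.s.*

*ii) If $\nu$ is finite, then $\mathbb E|x(T)|^2$ has a positive lower bound independent of $(v,z)$.*

*Proof.* i) Suppose that such a pair exists, and extend all processes by zero after $T$. Put $r_*=T/\kappa$ and fix $\varepsilon\in(0,1)$.

Define $a(r)=\varepsilon2^{-j}$ on consecutive intervals of lengths $1/(1+\bar\nu(\varepsilon2^{-j}))$, $j\ge0$, starting from $0$. Since (I) fails, these intervals cover $[0,\infty)$. Put $\mu(r)=\kappa+\int_{(0,a(r)]}s\,\nu(ds)\le c_0$ and
$$Z_r=1_{\{\Delta S_u\le a(u)\ \forall u\le r\}}\exp\Big(\int_0^r\bar\nu(a(u))\,du-\int_0^r\mu\,dB-\frac12\int_0^r\mu^2du\Big).$$
The process $Z$ has independent multiplicative increments. Both $Z_r$ and $Z_r^2/\mathbb EZ_r^2$ are martingales, and $\mathbb EZ_r^2=\exp\int_0^r(\bar\nu(a)+\mu^2)\,du$.

On the $j$th interval, $\int_0^r\bar\nu(a)\,du\le j+1$. Since $e<4$, we have $a(r)^2\,\mathbb EZ_r^2\le C\varepsilon^2$ on $[0,r_*]$, with $C$ independent of $\varepsilon$. Optional sampling gives
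$$\mathbb E\big[a(L_t)^2Z_{L_t}^2\big]\le C\varepsilon^2,\qquad t\le T.\tag{4.3}$$

Under $\mathbb Q=Z_{r_*}\mathbb P$, the jumps of $S$ larger than $a(r)$ are removed and $B$ has drift $-\mu$. Thus $S+B$ is a martingale on $[0,r_*]$ with bounded predictable bracket. By (4.1),
$$-x_0=\int_0^{r_*}y(S_{r-})\,d(S+B)_r+\sum_{r\le r_*}\int_{S_{r-}}^{S_r}\big(y(t)-y(S_{r-})\big)dt.$$
The first term has zero $\mathbb Q$-mean, because $\mathbb E^{\mathbb Q}\sup|y|<\infty$ by the Cauchy–Schwarz inequality.

During a trap, $y$ changes only through $v$, and $L_t$ equals the time of the corresponding jump of $S$. Hence the second term is bounded in absolute value by $\int_0^Ta(L_t)|v(t)|\,dt$, $\mathbb Q$-a.s. Since $v(t)$ is $\mathcal G_{L_t}$-measurable, (4.3) yields
$$|x_0|\le\int_0^T\mathbb E\big[Z_{L_t}a(L_t)|v(t)|\big]dt\le C\varepsilon\Big(\mathbb E\int_0^Tv^2dt\Big)^{1/2}.$$
Letting $\varepsilon\to0$ gives a contradiction.

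ii) Use the same density with $a=0$ and $\mu=\kappa$. Under $\mathbb Q$, we have $S_r=\kappa r$ on $[0,r_*]$ and $\mathbb E^{\mathbb Q}x(T)=x_0$. Therefore $\mathbb E|x(T)|^2\ge x_0^2/\mathbb EZ_{r_*}^2$. ∎

With $z=0$, system (4.2) satisfies Assumption 2.1 with $m=2$. If $d>1$, the same proof applies with one coordinate of $M$. Combining Theorems 3.1 and 4.1 gives the exact criteria.

**Corollary 4.1.** *Let $\kappa>0$, and consider systems satisfying Assumption 2.1. All of them are approximately controllable if and only if $\nu$ is infinite. Moreover, the following are equivalent:*

*i) condition (I) holds;*

*ii) all such systems with $m\le2$ are controllable to trajectories in $\mathbb F'$;*

*iii) all such systems are controllable to trajectories in $\mathbb F$.*

The restriction $m\le2$ in ii) cannot be removed.

**Theorem 4.2.** *Let $\kappa=1$, $d=2$, and $\bar\nu(s)=\log^2(1/s)$ for $s\le1$. Then (I) holds. For every $T>0$, the system*
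$$dX^1=v\,dt,\qquad dX^2=X^1dt,\qquad dX^3=X^2dt+X^1dM^1+X^2dM^2$$
*can be steered from $(0,0,1)$ to zero by an $\mathbb F$-progressive control of finite expected energy, but by no such $\mathbb F'$-progressive control.*

*Proof.* The positive assertion is Theorem 3.1 c). Suppose that an $\mathbb F'$-progressive control gives $X(T)=0$, and extend $X$ by zero. Put $r_*=T+1$ and $\Xi=\sup(|X^1|+|X^2|)\in L^2$. For small $a>0$, set
$$\lambda=\bar\nu(a),\qquad h=\lambda^{-2},\qquad\ell=\lambda^{-3}.$$
Constants below do not depend on $a$.

Call a jump of $S$ *small* if its size is at most $a$, *medium* if its size lies in $(a,\ell]$, and *large* otherwise. On $[0,r_*]$, let $\Theta$ be the sum of the small jumps and $n$ the number of medium jumps. Write $\nu'(s)=2s^{-1}\log(1/s)$ for the density of $\nu$, and put
$$\varphi(s)=\frac{\nu(s,\ell]}{\nu'(s)}\le\frac s2\log\frac1s\le h,\qquad a<s\le\ell.$$

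*Step 1: a change of measure.* Let $\chi_r=1$ if a medium jump occurred in $[r-h,r)$, and $\chi_r=0$ otherwise. Call a jump at $r$ *forbidden* if it is large, or if it is medium and $\chi_r=1$.

If $\chi_r=0$, put $\beta_r=(0,1)$. Otherwise, let the last medium jump before $r$ have time $r-u$ and size $s$, and put
$$\beta_r=\big(-\varphi(s)(1-u/h),\ 1+\varphi(s)/h\big).$$
The process $\beta$ is predictable, depends only on $S$, and satisfies $|\beta|\le3$. Define $\mathbb Q=Z\mathbb P$, where
$$Z=1_{\{\text{no forbidden jump in }[0,r_*]\}}\exp\Big(\int_0^{r_*}\big(\bar\nu(\ell)+\chi_r\,\nu(a,\ell]-\tfrac12|\beta_r|^2\big)dr-\int_0^{r_*}\beta\cdot dB\Big).$$
Under $\mathbb Q$, large jumps are absent, medium jumps have intensity $(1-\chi_r)\nu(ds)\,dr$, and $B$ has drift $-\beta$. In particular, $hn\le r_*+1$, $\mathbb Q$-a.s.

The jump part of the exponent is at most $r_*\bar\nu(\ell)+n/\lambda$. Under $\mathbb P$, the variable $n$ is Poisson with mean at most $r_*\lambda$, so $\mathbb Ee^{4n/\lambda}\le C$. Conditioning on $S$ to handle the Brownian part, we find
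$$\|Z\|_{L^4(\mathbb P)}\le Ce^{r_*\bar\nu(\ell)}=Ce^{9r_*\log^2\lambda}.\tag{4.4}$$

*Step 2: the controller does not know the length of a trap.* The process $X^2$ is $\mathbb F'$-predictable. It is therefore indistinguishable from $\Psi(t,M_{\cdot\wedge t})$ for some Borel function $\Psi$. For $t\in[S_{r-},S_r]$, the stopped path $M_{\cdot\wedge t}$ equals $B_{L_\cdot\wedge r}$. Hence
$$X^2(S_{r-}+u)=\psi_r(u):=\Psi(S_{r-}+u,B_{L_\cdot\wedge r}),\qquad0\le u\le\Delta S_r,$$
where $\psi$ is a $\mathbb G$-predictable field. By Fubini's theorem,
$$\int_{(a,\ell]}\int_a^s\psi_r(u)\,du\,\nu(ds)=\int_{(a,\ell]}\varphi(s)\psi_r(s)\,\nu(ds).$$
The compensation formula, applied first to $|\psi|$ to justify integrability, gives
$$\mathbb E^{\mathbb Q}\sum_{\text{medium}}\int_a^{\Delta S_r}X^2(S_{r-}+u)\,du=\mathbb E^{\mathbb Q}\sum_{\text{medium}}\varphi(\Delta S_r)X^2(S_r).\tag{4.5}$$

*Step 3: cancellation of the drift.* Jumps at times $r>T$ contribute nothing. Under $\mathbb Q$, a medium jump at $r\le T$ is followed only by small jumps during $(r,r+h]$. Hence, for $u\le h$,
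$$\Big|X^2(S_{r+u})-X^2(S_r)-\int_0^uX^1(S_{r+u'})\,du'\Big|\le\Xi\Theta.$$
Averaging over $u$ shows that $X^2(S_r)$ differs by at most $\Xi\Theta$ from
$$\int_0^h\Big[\frac1hX^2(S_{r+u})-\Big(1-\frac uh\Big)X^1(S_{r+u})\Big]du.$$
Insert this into (4.5), with a total error of at most $hn\,\Xi\Theta$.

In (4.1), the small traps contribute at most $\Xi\Theta$, and the initial parts of length $a$ of the medium traps contribute at most $an\Xi$. By the definition of $\beta$,
$$\Big|\mathbb E^{\mathbb Q}\int_0^TX^2dt-\mathbb E^{\mathbb Q}\int_0^{r_*}\sum_{i=1}^2\beta_r^iX^i(S_r)\,dr\Big|\le C\,\mathbb E^{\mathbb Q}\big[\Xi(\Theta+a\lambda^2)\big].$$
The second expectation on the left equals $-\mathbb E^{\mathbb Q}\sum_i\int_0^TX^i\,dM^i$. Since $X^3(T)-X^3(0)=-1$, Hölder's inequality under $\mathbb P$ gives
$$1\le C\,\|\Xi\|_{L^2}\,\|Z\|_{L^4}\,\|\Theta+a\lambda^2\|_{L^4}.$$
For $j\le4$, the $j$th cumulant of $\Theta$ is at most $Ca^j\log(1/a)$, so $\|\Theta\|_{L^4}\le Ca\lambda$. By (4.4),
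$$1\le Ca\lambda^2e^{9r_*\log^2\lambda}.$$
As $\lambda=\log^2(1/a)$, the right side tends to zero with $a$. This is a contradiction. ∎

## 5 Stochastic maximum principle for FBSDEs with almost sure state constraints

Consider the fully coupled system of [4], in any finite dimensions:
$$\begin{cases}dx=b(t,x,y,v)\,dt+\sigma(t,x,y,z)\,dM,\\ -dy=f(t,x,y,v)\,dt-z\,dM,\\ x(0)=x_0,\qquad y(T)=\phi(x(T)).\end{cases}\tag{5.1}$$
Impose the constraints
$$y(0)\in\mathcal O_0,\qquad x(T)\in\mathcal O_1\quad\text{a.s.}\tag{5.2}$$
The sets are arbitrary, and $\mathcal O_1$ may be random. Both may be single points.

Martingale representation for $M$ holds after the whole path of $L$ is added to the initial information [17, Section 2.2]. It fails in $\mathbb H$ when $\nu\ne0$, because $L_T-\mathbb EL_T$ is orthogonal to all stochastic integrals. Thus the terminal condition in (5.1) is itself a constraint on the control.

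We call $(v,z,y(0))$ *admissible* if $\mathbb E\int_0^T|v|^2dt+\mathbb E\int_0^T|z|^2dL<\infty$ and the equations, solved forward, satisfy (5.1) and (5.2). The cost is
$$J=\mathbb E\int_0^Tg(t,x,y,v)\,dt+\gamma(y(0)).$$
Write $X=(x,y)$, $F=(b,-f)$ and $\Sigma=(\sigma,z)$.

**Assumption 5.1.** i) $F$ and $\Sigma|_{z=0}$ satisfy Assumption 2.1, and one of the cases a)–c) of Theorem 3.1 holds.

ii) $b,f,\sigma$ are progressive and $C^1$ in $(x,y,z,v)$, with bounded derivatives.

iii) $\gamma$ is $C^1$. The function $g$ is progressive and $C^1$ in $(X,v)$, with $|g_X|+|g_v|\le K(1+|X|+|v|)$ and $\mathbb E\int_0^T|g(t,0,0)|\,dt<\infty$.

For a nonlinear example of the triangular form, let $x,y,v$ have the same dimension, and let $b$ be independent of $v$. Suppose that $f$ is strongly monotone in $v$ and $-b$ is strongly monotone in $y$, with constant $c$. The latter is part of the monotonicity condition in [4]. Then (2.3) holds with $X^1=y$, $X^2=x$ and $G_1=G_2=-c^{-1}I$.

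Theorem 3.1 also gives feasibility. If $b,f,\sigma,\phi$ vanish at the origin, the constraints $y(0)=y_0$ and $x(T)=0$ can be met for every $(x_0,y_0)$, even with $z=0$.

Let $(u,z,y(0))$ be optimal, with state $X$. All derivatives below are evaluated along this trajectory. The variational equation is
$$d\xi=(F_X\xi+F_vw)\,dt+(\Sigma_X\xi+\Sigma_z\zeta)\,dM,\qquad\xi(s)=\eta\in L^2(\mathcal H_s),\tag{5.3}$$
where $w$ and $\zeta$ have the same integrability as $v$ and $z$. Call $(\xi,w,\zeta)$ a *closed variation from $(s,\eta)$* if it solves (5.3) and vanishes on $[T',T]$ for some $T'\in(s,T)$. Put
$$I_s=\mathbb E\int_s^T(g_X\xi+g_vw)\,dt.$$

**Lemma 5.1.** *Fix a closed variation from $(s,\eta)$. As $\varepsilon\downarrow0$, let $s\le s_\varepsilon\to s$, and let $\eta_\varepsilon\in L^2(\mathcal H_{s_\varepsilon})$ tend to $\eta$ in $L^2$. Then there is a trajectory on $[s_\varepsilon,T]$ that starts at $X(s_\varepsilon)+\varepsilon\eta_\varepsilon$ and ends exactly at $X(T)$. Its running cost exceeds that of $(X,u)$ on this interval by $\varepsilon I_s+o(\varepsilon)$.*

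*Proof.* Use $(u+\varepsilon w,z+\varepsilon\zeta)$ until $T'$, and let $X^\varepsilon$ be the resulting state. By dominated convergence, the Taylor remainders of $F$ and $\Sigma$ in the fixed direction $(\xi,w,\zeta)$ are $o(\varepsilon)$ in $L^2(dt\,d\mathbb P)$ and $L^2(dL\,d\mathbb P)$, respectively. Also $\eta_\varepsilon-\xi(s_\varepsilon)\to0$ in $L^2$. Hence (2.1) gives
$$\Big\|\sup_{[s_\varepsilon,T']}|X^\varepsilon-X-\varepsilon\xi|\Big\|_{L^2}=o(\varepsilon).$$
In particular, $X^\varepsilon(T')-X(T')=o(\varepsilon)$ in $L^2$.

Apply Theorem 3.1 on $[T',T]$, keeping the process $z$ fixed. It gives a control $u+o(\varepsilon)$ that reaches $X(T)$ exactly. By (2.1), the state on this interval is $X+o(\varepsilon)$. The running cost is Gâteaux differentiable and locally Lipschitz on $L^2(dt\,d\mathbb P)$, so the expansion follows. ∎

For $P=(q,p)$, define the Hamiltonian
$$H(t,X,v,P)=\langle q,b(t,x,y,v)\rangle-\langle p,f(t,x,y,v)\rangle+g(t,x,y,v).$$
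The adjoint equation is
$$dP=-H_X\,dt-\Sigma_X^*\Lambda\,dL+\Lambda\,dM+dN,\qquad\Sigma_z^*\Lambda=0\quad dL\,d\mathbb P\text{-a.e.}\tag{5.4}$$
Here $*$ denotes the adjoint of a linear map, and $N$ is a martingale, null at zero and strongly orthogonal to $M$. In the scalar case, (5.4) reads
$$\begin{aligned}dp&=(f_yp-b_yq-g_y)\,dt-\sigma_yk\,dL-\sigma_zk\,dM+dN^p,\\ -dq&=(-f_xp+b_xq+g_x)\,dt+\sigma_xk\,dL-k\,dM-dN^q.\end{aligned}$$

**Theorem 5.1.** *Let Assumption 5.1 hold, and let $(u,z,y(0))$ be optimal. There is exactly one solution of (5.4) on $[0,T)$, square-integrable on compact subintervals, such that*
$$H(t,X(t),u(t),P(t))=\min_{v\in\mathbb R^{d_0}}H(t,X(t),v,P(t)),\qquad\text{a.e. }t,\ \text{a.s.}\tag{5.5}$$
*If $y(0)$ is an interior point of $\mathcal O_0$, then $p(0)=-\gamma_y(y(0))$.*

*Proof.* Lemma 5.1 and optimality give $I_0\ge0$ for every closed variation from $(0,0)$. Reversing its sign gives $I_0=0$.

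Differentiating (2.3) shows that (5.3), with $\zeta=0$, satisfies Assumption 2.1. By Theorem 3.1, every $(s,\eta)$ with $s<T$ has a closed variation with $|I_s|\le C_s\|\eta\|_{L^2}$. The difference of two closed variations from $(s,\eta)$, extended by zero to $[0,s]$, is a closed variation from $(0,0)$. Thus $I_s$ is a well-defined bounded linear functional of $\eta$. Write it as $\mathbb E\langle P(s),\eta\rangle$, with $P(s)\in L^2(\mathcal H_s)$.

Any solution of (5.3) on $[s,t]$, $t<T$, can be continued to a closed variation. Therefore
$$\mathbb E\langle P(s),\xi(s)\rangle=\mathbb E\langle P(t),\xi(t)\rangle+\mathbb E\int_s^t(g_X\xi+g_vw)\,dr.\tag{5.6}$$

Solve the backward equation in (5.4) on $[0,t]$ with terminal value $P(t)$, and call the solution $(\tilde P,\Lambda,N)$. Itô's formula for $\langle\tilde P,\xi\rangle$, combined with (5.6), gives
$$\mathbb E\langle P(s)-\tilde P(s),\eta\rangle=\mathbb E\int_s^t\langle F_v^*\tilde P+g_v,w\rangle\,dr+\mathbb E\int_s^t\langle\Sigma_z^*\Lambda,\zeta\rangle\,dL.$$
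Since $\eta,w,\zeta$ are arbitrary, $\tilde P(s)=P(s)$ and $\Sigma_z^*\Lambda=0$. The solutions for different $t$ therefore agree, and they define a solution of (5.4) on $[0,T)$.

To prove (5.5), fix $v\in\mathbb R^{d_0}$. Put $\delta F(t)=F(t,X(t),v)-F(t,X(t),u(t))$, and define $\delta g$ likewise. Almost every $s$ is a Lebesgue point of $\delta F$ as an $L^2$-valued function and of $\delta g$ as an $L^1$-valued function. For such an $s$ and for $\Gamma\in\mathcal H_s$, replace $u$ by $v$ on $(s,s+\varepsilon]\times\Gamma$, and keep $z$.

By (2.1), $\sup_{[s,s+\varepsilon]}|X^\varepsilon-X|=O(\varepsilon)$ in $L^2$. Inserting this into the equation and using Lemma 2.2, we obtain
$$X^\varepsilon(s+\varepsilon)-X(s+\varepsilon)=\varepsilon1_\Gamma\,\delta F(s)+o(\varepsilon)\quad\text{in }L^2.$$
The cost on this interval changes by $\varepsilon\mathbb E[1_\Gamma\delta g(s)]+o(\varepsilon)$. Complete the trajectory by Lemma 5.1, with $s_\varepsilon=s+\varepsilon$ and $\eta=1_\Gamma\delta F(s)$. It has the same endpoints as $X$, so it is admissible. Optimality gives
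$$\mathbb E\big[1_\Gamma\big(\delta g(s)+\langle P(s),\delta F(s)\rangle\big)\big]\ge0.$$
Letting $\Gamma$ vary, and taking $v$ in a countable dense set, proves (5.5).

Conversely, any solution of (5.4) and (5.5) has $H_v=0$. By Itô's formula, it satisfies (5.6). Hence it represents the same functional $I_s$, which proves uniqueness.

Finally, suppose that $y(0)$ is interior to $\mathcal O_0$. Apply Lemma 5.1 with $s_\varepsilon=0$ and $\eta=(0,\pm\eta')$, where $\eta'$ is deterministic. Since $\mathcal H_0$ is trivial, this gives $p(0)+\gamma_y(y(0))=0$. ∎

As in the classical fixed-endpoint problem [11], the theorem prescribes no terminal value for the adjoint process.

## 6 Applications to cash management in bear markets

Let $\kappa>0$ and $d=1$, and let the agent observe only the sub-diffusion. We take the cash flow and utility model of [4] and allow the volatility to depend on the state:
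$$\begin{cases}dx=(-m_1x-n_1y+c_1v)\,dt+(\sigma_1x+\sigma_2y-n_2z)\,dM,\\ -dy=(-m_1y+m_2x+c_2v)\,dt-z\,dM.\end{cases}\tag{6.1}$$
The initial cash $x_0$ and the initial utility $y_0$ are prescribed. The account must be closed with certainty, so that $x(T)=y(T)=0$ a.s. The agent minimizes $\frac12\mathbb E\int_0^T(v-l)^2dt$, where $l$ is a bounded deterministic benchmark.

The Kalman determinant of the drift is
$$\mathcal D=n_1c_2^2-2m_1c_1c_2-m_2c_1^2.$$
If $\mathcal D\ne0$ and (I) holds, Corollary 3.1 shows that the account can be closed for all $x_0,y_0,T$ and all volatility parameters.

Neither condition can be dropped from this statement. If $\mathcal D=0$, taking expectations rules out some initial data. If (I) fails, take
$$m_1=m_2=c_1=\sigma_1=n_2=0,\qquad n_1=c_2=1,\qquad\sigma_2=-1.$$
Then $\mathcal D=1$, but changing the signs of $y$ and $z$ turns (6.1) into (4.2). The account cannot be closed from any $x_0\ne0$.

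Suppose now that $\mathcal D\ne0$ and (I) holds. By Theorem 5.1, every optimal strategy has the form
$$u(t)=l(t)-c_1q(t)+c_2p(t),$$
where, on $[0,T)$,
$$\begin{aligned}dp&=(-m_1p+n_1q)\,dt-\sigma_2k\,dL+n_2k\,dM+dN^p,\\ -dq&=(-m_2p-m_1q)\,dt+\sigma_1k\,dL-k\,dM-dN^q.\end{aligned}$$

An optimal strategy exists and is unique if, in addition, $m_2,n_1,n_2>0$ and $\sigma_1^2/m_2+\sigma_2^2/n_1<4\kappa n_2$. Indeed, Itô's formula for $xy$ and the bound $dL\le dt/\kappa$ then give
$$\mathbb E\int_0^Tz^2dL\le C\Big(|x_0y_0|+\mathbb E\int_0^Tv^2dt\Big).$$
The admissible pairs $(v,z)$ form a nonempty closed affine set, so a minimizing sequence has a weak limit point in it. This point is optimal by convexity, and strict convexity in $v$ gives uniqueness of the strategy.

## 7 Concluding remarks

For monotone triangular drifts, sufficiently frequent traps allow exact steering to trajectories under any Lipschitz state-dependent noise. For $\kappa>0$, condition (I) is the exact threshold for the class $m\le2$, and for the whole class when the overshoot is observed.

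Three questions remain open here. The first is the exact threshold in $\mathbb F'$ for $m\ge3$, where (P) is sufficient and Theorem 4.2 shows that (I) is not. The second is necessity when $\kappa=0$, for which only sufficient conditions were proved. The third is the maximum principle for a restricted control domain, since our construction uses arbitrarily large controls.

## References

[1] X. Bi, J. Sun and J. Xiong, Optimal control for controllable stochastic linear systems, arXiv:1906.03603.

[2] R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006.

[3] D. Goreac and M. Martinez, Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes, *Math. Control Signals Systems* 27 (2015).

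[4] C. Hao, J. Shi and S. Zhang, The optimal control problem of fully coupled FBSDEs driven by sub-diffusion with applications, arXiv preprint, March 2025.

[5] S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, *Commun. Inf. Syst.* 6 (2006).

[6] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[7] R. E. Kalman, Contributions to the theory of optimal control, *Bol. Soc. Mat. Mexicana* 5 (1960).

[8] K. Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations, *J. Theoret. Probab.* 24 (2011), 789–820.

[9] M. Krstić, I. Kanellakopoulos and P. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[10] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

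[11] E. B. Lee and L. Markus, *Foundations of Optimal Control Theory*, Wiley, 1967.

[12] Q. Lü and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

[13] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994).

[14] M. Sîrbu and G. Tessitore, Null controllability of an infinite dimensional SDE with state- and control-dependent noise, *Systems Control Lett.* 44 (2001).

[15] S. Zhang and Z.-Q. Chen, Stochastic maximum principle for sub-diffusions and its applications, *SIAM J. Control Optim.* 62 (2024); arXiv:2305.03676.

[16] S. Zhang and Z.-Q. Chen, Fully coupled forward-backward stochastic differential equations driven by sub-diffusions, *J. Differential Equations* (2024); arXiv:2311.15151.

[17] S. Zhang and Z.-Q. Chen, Stochastic maximum principle for multi-dimensional sub-diffusions with general subordinators, arXiv:2612.45299.

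[18] S. Zhang and Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton–Jacobi–Bellman equations for sub-diffusions, arXiv:2612.47124.
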